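# Sharp Limits on the Margin of Similarity Functions in Distribution-Specific Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Srebro (2008) showed that every finite class $C$ has a good similarity function of margin 1, provided that no point has probability above $1/|C|$. We determine how far this hypothesis can be relaxed. Call $|C|\max_x D(x)$ the *load*. At any fixed load below 2, every sufficiently large class has a similarity function with constant margin, exponentially small error and an $\Omega(1/|C|)$ mass of reasonable points. At any fixed load above 2, under the uniform distribution on $N$ points and at sufficiently small constant error, the best margin that can be guaranteed is $\Theta(1/\sqrt N)$. This is the order achieved by the identity kernel. For symmetric similarity functions, with a small constant rate of margin violations, the same transition occurs at load 1.

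We also find the tradeoff between the margin and the mass $\tau$ of reasonable points for decision trees with $s\le \mathrm{poly}(d)$ leaves, under the uniform distribution on $\{0,1\}^d$. At constant hinge loss, the optimal margin is $\Theta(\min\{1,\log(1/\tau)/(s\log d)\})$ whenever $\log_2(1/\tau)$ lies between a large multiple of $\log^2 d$ and $d$.

## 1 Introduction

The theory of good similarity functions explains when a pairwise measure of resemblance supports learning, whether or not it is positive semidefinite (Balcan & Blum, 2006; Srebro, 2007). Balcan, Blum and Srebro (2008), henceforth BBS, proved that this theory is universal in the distribution-specific setting. Any class of $n$ concepts has a similarity function of margin 1, and so can be learned by a linear program from $\tilde O(\log n)$ labels. Kernels, in contrast, can be limited to margin $O(1/\sqrt n)$.

Their construction gives each concept its own region of the instance space. It therefore assumes that no point has mass above $1/n$. This assumption is substantial. Parities under the uniform distribution satisfy it with equality, while halfspaces, DNF formulas and decision trees on the Boolean cube generally violate it. One might hope to let concepts share points, and lose margin gradually as the class grows.

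We show that sharing is possible up to a sharp threshold, after which the entire worst-case advantage over kernels disappears. Write $\rho=n\max_xD(x)$ for the load.

First, at any fixed $\rho<2$, constant margin is achievable for *every* large class and *every* distribution. Symmetric similarity functions achieve constant margin at any fixed $\rho<1$, with any fixed positive rate of margin violations.

Second, both constants are optimal. Take the uniform distribution on $N$ points, a fixed load above the relevant threshold, and an error rate below a constant depending on that load. For almost all classes, every good similarity function of the relevant kind has margin $O(1/\sqrt N)$, however small the reasonable set is. The loss affects the learning rule itself: basic solutions of the BBS linear program need $\Omega(n)$ labels. Conversely, at any fixed positive error, margin $\Omega(1/\sqrt N)$ is achievable for all classes of up to $e^{cN}$ concepts, for some $c>0$. Thus, at small constant error, the worst-case margin is constant for $1.99N$ concepts, but is of the same order for $2.01N$ concepts as for exponentially many.

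Third, we consider decision trees. BBS remark that trees of size $d$ on the uniform cube $\{0,1\}^d$ admit margin 1. Their theorem does not apply to this class, and we show that the best margin at constant hinge loss is in fact $\Theta(1/\log d)$. This is one point on a tight tradeoff between the margin and the mass of reasonable points.

As in the BBS definition, landmarks are points of the instance space. Our lower bounds allow them to come from any auxiliary distribution on that space. Enlarging the space, for instance by padding examples with random bits, lowers the load and gives a different problem.

Later work on similarity functions has extended the goodness criterion and studied how to learn the function (Kar & Jain, 2011; Bellet et al., 2012). There are also many lower bounds on kernel margin and dimension (Ben-David et al., 2003; Forster & Simon, 2006), including recent ones that allow errors (Kamath et al., 2020; Bindua et al., 2026; Wunderlich, 2026). Those quantities do not detect our transition, since a random class needs dimension $\Theta(N)$ and has kernel margin $\Theta(1/\sqrt N)$ on both sides of it.

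The constant 2 originates in the capacity of the perceptron (Cover, 1965; Gardner, 1988). It also appears in the bound $(1/2+o(1))N$ on the sign-rank of $N\times N$ matrices (Alon et al., 1985). Those results give no constant $L_1$ margin, and they do not tie the sign of a coefficient to the label of its landmark. For the lower bound, Cover's count must also be extended, because the similarities and the coefficients are both chosen after seeing the class.

**Structure of this paper:** Section 2 gives definitions. Sections 3 and 4 contain the general and symmetric constructions. Section 5 proves the lower bounds and the matching $1/\sqrt N$ construction. Section 6 treats decision trees. Appendix A proves a counting lemma.

## 2 Background and Notation

Let $D$ be a distribution on an instance space $X$, assumed countable or standard Borel. A concept is a function $f:X\to\{-1,1\}$, and a similarity function is a map $K:X\times X\to[-1,1]$. Given $f$ and a probability measure $\mu$ on $X$, write
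$$g_\mu(x)=\mathbf E_{z\sim\mu}[f(z)K(x,z)].$$

**Definition 1 (BBS)** *$K$ is **$(\epsilon,\gamma,\tau)$-good** for $f$ if some $\mu\le D/\tau$ satisfies $\Pr_{x\sim D}[f(x)g_\mu(x)<\gamma]\le\epsilon$. It is **$(\epsilon,\gamma,\tau)$-good in hinge loss** if some $\mu\le D/\tau$ satisfies $\mathbf E_{x\sim D}[1-f(x)g_\mu(x)/\gamma]_+\le\epsilon$. It is good for a class if it is good for every member.*

BBS phrase this using a random set of "reasonable points" of mass at least $\tau$. Our $\mu$ is the law of a point conditioned on being reasonable. Conversely, given $\mu$, declare $z$ reasonable with probability $\tau\,(d\mu/dD)(z)$.

Hinge loss $\epsilon$ at margin $\gamma$ implies error at most $2\epsilon$, in both senses, at margin $\gamma/2$. If $D$ is uniform on $N$ points, then $\tau=1/N$ places no restriction on $\mu$.

The BBS learning rule draws $d_u$ unlabeled landmarks $z_j$ and $d_l$ labeled examples $x_i$, and solves
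$$\min_{\|\alpha\|_1\le1/\gamma}\ \sum_{i=1}^{d_l}\Big[1-f(x_i)\sum_{j=1}^{d_u}\alpha_jK(x_i,z_j)\Big]_+ .\tag{2.1}$$
If $K$ is good in hinge loss, then $d_u=\tilde O(1/(\gamma^2\tau))$ and $d_l=\tilde O(\log d_u/\gamma^2)$ suffice for any fixed excess error (BBS, Corollary 12).

**Definition 2** *The **load** of a finite class $C$ under $D$ is $|C|\max_xD(\{x\})$.*

If the concepts have disjoint regions $R_f$, then setting $K(x,z)=f(x)f(z)$ for $z\in R_f$ gives margin 1. We call this the *partition construction*. At load at most 1 it is $(0,1,1/(2|C|))$-good (BBS, Theorem 14). When $R_f$ is a single point, we call that point a *private landmark* of $f$.

Throughout, $n=|C|$, and $H$ is binary entropy in bits.

## 3 Good Similarity Functions Exist up to Load Two

We begin by reducing to distributions with many large atoms.

**Lemma 3** *Suppose the load is at most $\rho$, and let $0<\eta<1$. Call a point **heavy** if its mass is at least $\eta/(2n)$. Then either $X$ contains $n$ disjoint sets, each of mass in $[\eta/(2n),\eta/n]$, or there are at least $(1-\eta)n/\rho$ heavy points.*

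**Proof:** If there are fewer heavy points, the other points have total mass greater than $\eta$. All their atoms are smaller than $\eta/(2n)$, so we can remove $n$ sets of the required mass one at a time. ■

Definition 1 forces the coefficient of a landmark to have the sign of its label. The next lemma removes this restriction, at the cost of one landmark per group of concepts.

**Lemma 4** *Suppose $(q+1)n/m$ heavy points are available. All but fewer than $m2^{q+1}$ concepts can be divided into groups of size $m$, so that each group has its own heavy points $z_0,\dots,z_q$, on which its members have common labels $s_0,\dots,s_q$.*

*For such a group, let $A\in[-1,1]^{m\times q}$. Give its $i$th concept $f$ the nonnegative weights $\omega_0=1$ and $\omega_j=1+s_jA_{ij}$ for $1\le j\le q$. If*
$$K(x,z_j)=y_j\quad(1\le j\le q),\qquad K(x,z_0)=-s_0\sum_{j=1}^qs_jy_j,\tag{3.1}$$
*then $\sum_{j=0}^q\omega_jf(z_j)K(x,z_j)=(Ay)_i$.*

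**Proof:** While $m2^{q+1}$ concepts remain, take $q+1$ unused heavy points. By the pigeonhole principle, $m$ of the remaining concepts agree on them. The last identity follows by substitution. ■

We call $z_0$ the *balancer* of the group. Any nonzero system of nonnegative weights on heavy points normalizes to a measure $\mu\le D/\tau$ with $\tau=\eta/(2n)$.

Next we choose $A$. We use the following theorem of Gordon (1988). Let $G$ be an $m\times q$ standard Gaussian matrix and $S$ a closed subset of the unit sphere of $\mathbb R^m$. Put $w(S)=\mathbf E\max_{u\in S}\langle g,u\rangle$, for a standard Gaussian vector $g$. Then for $t>0$,
$$\Pr\Big[\min_{u\in S}\|G^{\mathsf T}u\|_2<\sqrt q-1-w(S)-t\Big]\le e^{-t^2/2}.$$

**Lemma 5** *Let $0<\delta\le1$ and $0<p<1/2$. There exist $m=O(\delta^{-2}\log(1/p))$, an integer $q$ with $q+1\le(1/2+\delta/16)m$, and $A\in[-1,1]^{m\times q}$ with the following property. For all but a $p$ fraction of $\sigma\in\{-1,1\}^m$, some $y$ with $\|y\|_1\le1$ satisfies $\sigma_i(Ay)_i\ge m^{-3/2}$ for every $i$.*

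**Proof:** Take $m=\lceil40000\,\delta^{-2}\ln(2/p)\rceil$ and $q=\lceil(1/2+\delta/32)m\rceil$. The set $S$ of nonnegative unit vectors has $w(S)\le\sqrt{m/2}$, and $\sqrt q-\sqrt{m/2}\ge\delta\sqrt m/50$. Apply Gordon's theorem to $\mathrm{diag}(\sigma)G$ with $t=\delta\sqrt m/100\ge2$. For each $\sigma$, except with probability $p/2$,
$$\|G^{\mathsf T}\mathrm{diag}(\sigma)u\|_2\ge\|u\|_2\qquad\text{for all }u\ge0.$$
Probability vectors have $\|u\|_2\ge m^{-1/2}$. By the minimax theorem, this event therefore gives a $w$ with $\|w\|_2\le1$ and $\sigma_i(Gw)_i\ge m^{-1/2}$ for all $i$.

With probability at least $1/2$, the event holds for all but a $p$ fraction of $\sigma$. With probability greater than $1/2$, all entries of $G$ have magnitude at most $\sqrt m$. Fix $G$ with both properties, and set $A=G/\sqrt m$ and $y=w/\sqrt m$. ■

These lemmas already give small constant error. To make the error exponentially small, we repair the failures using an expander. Storing values by majority vote on an expander is an idea of Upfal and Wigderson (1987); see also Buhrman et al. (2002).

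**Theorem 6** *For every $0<\delta\le1$ there are $\gamma=\Omega(\delta^6)$ and $c>0$ such that the following holds for all sufficiently large $n$. Every class of $n$ concepts with load at most $2-\delta$ has a similarity function that is $(2^{-cn},\gamma,\delta/(16n))$-good, in both senses. If $D$ is uniform on a finite set, the error can be taken to be zero.*

**Proof:** Apply Lemma 3 with $\eta=\delta/8$. In its first case the partition construction suffices. Otherwise there are at least
$$\frac{(1-\delta/8)n}{2-\delta}\ge \frac n2+\frac{\delta n}8$$
heavy points. Set $\beta=10^{-9}\delta^2$, take $m,q,A$ from Lemma 5 with $p=\beta/(2e)$, and form groups by Lemma 4. They use at most $n/2+\delta n/16$ heavy points. Reserve $r=\lfloor\delta n/32\rfloor$ others as *repair points*. For large $n$, enough remain to give every ungrouped concept a private landmark.

For each group, multiply the rows of $A$ by independent random signs. Say that the group *fails at $x$* if no $y$ as in Lemma 5 produces its labels at $x$ with this signed matrix. For fixed $x$, groups fail independently, each with probability at most $p$.

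Call $x$ *exceptional* if at least $u=\lceil\beta n/m\rceil$ groups fail there. This has probability at most $(epn/(mu))^u\le2^{-u}$. Fix the signs so that the exceptional points have mass at most $2^{-u}$.

Now let each concept draw eight repair points independently and uniformly. If a set of $t$ concepts draws fewer than $6t$ distinct points, then at least $2t$ draws repeat an earlier one. The probability that this happens for some set of size $t$ is at most
$$\Big(\frac{en}t\Big)^t2^{8t}\Big(\frac{8t}r\Big)^{2t}=\Big(\frac{128^2e\,nt}{r^2}\Big)^t.$$
For $t\le\beta n$ and $r\ge\delta n/40$, this is at most $10^{-t}$. We can therefore fix draws for which it happens for no $t\le\beta n$. By Hall's theorem, in any set of at most $\beta n$ concepts, each member can be assigned six of the points it drew, with no point assigned twice.

We now define $K(x,\cdot)$. It is zero if $x$ is exceptional. Otherwise:

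- On a group that does not fail at $x$, use (3.1) with the vector $y$ from Lemma 5.
- On a group that fails at $x$, use zero.
- Assign six repair points to each concept in a failing group. If $z$ is assigned to $f$, set $K(x,z)=f(x)f(z)$.
- On private landmarks use the partition construction, and elsewhere use zero.

All these values lie in $[-1,1]$.

A grouped concept uses the weights of Lemma 4, together with weight $\theta=m^{-3/2}/12$ on each of its eight draws. These weights do not depend on $x$, and their sum is at most $2m$.

Let $x$ be nonexceptional. If the concept's group fails at $x$, its unnormalized margin is at least $6\theta-2\theta=4\theta$. Otherwise it is at least $m^{-3/2}-8\theta=4\theta$. The normalized margin is thus at least $m^{-5/2}/6=\Omega(\delta^6)$. At exceptional points the hinge loss is 1, so both errors are at most $2^{-u}$.

Finally, let $D$ be uniform on $N$ points. If $N\ge n$, use the partition construction. If $N<n$, then $2^{-u}<1/N$ for large $n$, so there are no exceptional points. ■

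## 4 Symmetric Similarity Functions

The preceding proof chooses the rows of $K$ separately. Under symmetry, the block of $K$ between two groups must serve both groups at once. We achieve this by making $A$ triangular, so that one group can read the block exactly while the other reads it by order of magnitude.

We first need a bound on the probability that random sign constraints are infeasible. It is closely related to the orientation activities of Las Vergnas (1984), and we include a direct proof.

**Lemma 7** *Let $v_1,\dots,v_L$ be real vectors, $\sigma$ a uniform sign vector, and $S$ a uniform subset of $[L]$. The probability that no $w$ satisfies $\sigma_i\langle v_i,w\rangle>0$ for all $i$ is at most*
$$\sum_i\Pr\big[v_i\in\mathrm{span}\{v_j:j\in S,\ j<i\}\big].$$

**Proof:** If there is no such $w$, some nontrivial nonnegative combination of the $\sigma_iv_i$ vanishes. Taking its last index gives an $i$ with $-\sigma_iv_i\in\mathrm{cone}\{\sigma_jv_j:j<i\}$.

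For a convex set $B$ and vectors $u,v$, the set $\{t:u-tv\in B\}$ is an interval. Hence
$$\mathbf 1[u\in B+\mathbb R_+v]+\mathbf 1[u\in B-\mathbb R_+v]=\mathbf 1[u\in B]+\mathbf 1[u\in B+\mathbb Rv].$$
So, without changing the probability that the cone contains $-\sigma_iv_i$, we may replace a random half-line by a fair choice between $\{0\}$ and the whole line. Do this for each $j<i$ in turn, and sum over $i$. ■

**Lemma 8** *Let $q=h+m$ and $I=\{h+1,\dots,q\}$. Let $T\in[-1,1]^{q\times q}$ be lower triangular, with algebraically independent entries on and below the diagonal. For independent uniform $\sigma,\sigma'\in\{-1,1\}^I$, with probability at least $1-2m^2e^{-h^2/m}$, there is a $w$ with $\sigma_iw_i>0$ and $\sigma'_i(Tw)_i>0$ for all $i\in I$.*

**Proof:** We apply Lemma 7 to the unit vectors $e_i$ and the rows $T_i$, for $i\in I$. Say that $e_i$ and $T_i$ have index $i$.

A subfamily is independent if, for each $t$, at most $t$ of its members have index at most $t$. Indeed, under this condition the chosen rows $T_i$ can be matched to distinct columns $j\le i$ for which $e_j$ was not chosen. The corresponding minor is a nonzero polynomial in the entries of $T$.

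Consequently, a vector can be spanned by other members of $S$ only if, for some $t\in I$, the set $S$ contains at least $t$ of the $2(t-h)$ vectors of index at most $t$. By Hoeffding's inequality, this has probability at most $e^{-h^2/m}$ for each $t$. Sum over the $m$ values of $t$ and the $2m$ vectors. ■

**Theorem 9** *For all $\delta,\epsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for all sufficiently large $n$. Every class of $n$ concepts with load at most $1-\delta$ has a symmetric similarity function that is $(\epsilon,\gamma,\min\{\delta,\epsilon\}/(12n))$-good.*

**Proof:** Apply Lemma 3 with $\eta=\min\{\delta,\epsilon\}/6$. In its first case, set $K(x,z)=K(z,x)=f(x)f(z)$ when $z\in R_f$ and $x$ lies outside all the regions, and use zero elsewhere. The regions have total mass at most $\eta$, so this suffices.

Otherwise there are at least $(1-\eta)n/(1-\delta)\ge(1+5\eta)n$ heavy points. Choose $m\ge2/\eta$ with $2m^3e^{-\eta^2m}\le\eta^2$. Put $h=\lceil\eta m\rceil$, and take $q,I,T$ as in Lemma 8.

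Form groups by Lemma 4, using at most $(1+2\eta)n$ points. Group $a$ has concepts $f_{a,i}$ for $i\in I$, and points $z_{a,0},\dots,z_{a,q}$. Call $z_{a,i}$ *active* if $i\in I$. Obtain $T^a$ from $T$ by multiplying its rows and columns by independent random signs. The concept $f_{a,i}$ uses the weights of Lemma 4 for row $i$ of $T^a$.

*Pairs of groups.* Fix $a<b$. For each $k\in I$ we seek $w^k\in\mathbb R^q$ such that, for all $i\in I$,
$$f_{a,i}(z_{b,k})\,(T^aw^k)_i>0,\qquad f_{b,k}(z_{a,i})\,T^b_{kk}\,w^k_i>0.\tag{4.1}$$
Condition on $T^b$, and absorb the column signs of $T^a$ into $w^k$. Then (4.1) is the system of Lemma 8 with independent uniform signs, whatever the labels are. So all the $w^k$ exist except with probability $\eta^2$. If some $w^k$ does not exist, call the pair *failed* and set its block of $K$ to zero.

Otherwise put $w^k=0$ for $k\le h$, and set
$$K(z_{a,i},z_{b,k})=K(z_{b,k},z_{a,i})=\Lambda^kw^k_i\qquad(1\le i,k\le q).$$
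We rescale $K$ at the end. With balancers defined by (3.1), the prediction of $f_{a,i}$ at an active point $z_{b,k}$ is $\Lambda^k(T^aw^k)_i$. This has the correct sign by (4.1). The prediction of $f_{b,k}$ at an active point $z_{a,i}$ is
$$\sum_{l\le k}T^b_{kl}\Lambda^lw^l_i.$$
For large $\Lambda$ the term $l=k$ dominates, and it too has the correct sign by (4.1).

Fix signs for which at most $\eta^2(n/m)^2/2$ pairs fail. At most $\eta n/m$ groups then belong to more than $\eta n/m$ failed pairs. Give their concepts private landmarks instead, and do the same for the ungrouped concepts. For large $n$, this takes at most $2\eta n$ further heavy points.

*The remaining entries.* Call the private landmarks and the inactive points of groups *discarded*. There are at most $4\eta n$ of them, and we make no guarantee at these points.

If $x$ is neither active nor discarded, choose $(K(x,z_{a,j}))_{j=1}^q$ to be the vector $y$ with $(T^ay)_i=f_{a,i}(x)$ for $i\in I$ and $(T^ay)_i=0$ otherwise. For every undiscarded $x$, define the balancer entries by (3.1) and the private entries by the partition construction. Entries not otherwise specified are zero.

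These definitions extend symmetrically without conflict. Each pair in the last paragraph contains a discarded point or a point that is not a landmark, so only one of its two orders was prescribed.

*Error and margin.* A concept can be wrong only on discarded points, on its own group, and on its group's failed partners. For large $n$ these are at most $6\eta n$ points, each of mass at most $1/n$. The error is therefore at most $\epsilon$.

For fixed $m$ and $T$, only finitely many systems occur above. Fix one solution of each, and one $\Lambda$ that works for all of them. The entries of $K$ are then bounded, and the correct predictions are bounded away from zero, by constants independent of $n$. Rescaling $K$ into $[-1,1]$ and normalizing the weights gives a constant margin. ■

**Note 1:** No positive load permits a hinge-loss analogue of Theorem 6 for positive semidefinite $K$. By Theorems 15 and 25 of BBS, such a function cannot achieve margin $8/\sqrt n$ at hinge loss $1/2$ on $n$ parities, however large the cube is.

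## 5 The Margin Beyond the Threshold

In this section $D$ is uniform on a set $X$ of $N$ points. For a real $N\times N$ matrix $K$, let $\mathrm{err}_k(K,f)$ be the least error of a predictor
$$x\mapsto\mathrm{sign}\Big(b+\sum_{z\in S}\alpha_zK(x,z)\Big),\qquad|S|\le k.$$
The coefficients are arbitrary reals, and $\mathrm{sign}(0)=1$.

We will count the classes that have such predictors. General bounds on polynomial sign patterns (Warren, 1968) lose a constant factor in the exponent, which would obscure the threshold. The following lemma, proved in Appendix A, retains the exponent of Cover's bound when $Q$ is small.

**Lemma 10** *Let $p_1,\dots,p_L$ be real functions of $(u,v)\in\mathbb R^P\times\mathbb R^Q$, linear in $u$ and affine in $v$. The number of sign vectors they attain at points where none of them vanishes is at most*
$$4\binom{L+Q+1}{Q}\sum_{j=0}^{P-1}\binom{L+Q}{j}.$$

**Theorem 11** *Let $\beta,\epsilon\in[0,1/2)$ satisfy $H(\beta)+H(\epsilon)<1$. There is a $c>0$ with the following property. Let $N\ge1/c$, and let $\mathcal K$ be a linear space of $N\times N$ matrices of dimension at most $\beta nN$. For independent uniformly random concepts $f_1,\dots,f_n$, with probability at least $1-4\cdot2^{-cnN}$,*
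$$\frac1n\sum_{i=1}^n\mathrm{err}_{\lfloor cN\rfloor}(K,f_i)>\epsilon\qquad\text{for every }K\in\mathcal K.$$

**Proof:** Choose $0<c\le1/4$ with $H(\beta)+H(\epsilon)+3c+3H(c)\le1$. Put $k=\lfloor cN\rfloor$ and $L=nN$. There are at most $\binom Nk^n\le2^{H(c)L}$ ways to choose supports $S_1,\dots,S_n$ of size $k$. For fixed supports, consider the $L$ functions
$$p_{i,x}=u_0b_i+\sum_{z\in S_i}\alpha_{i,z}K(x,z).$$
They are linear in $u=(u_0,K)$, which has dimension $P\le\beta L+1$. They are also linear in $v=(b,\alpha)$, which has dimension $Q=n(k+1)\le2cL$.

Every table of predictions is one of their sign vectors: set $u_0=1$, and increase the $b_i$ slightly to remove zeros. By Lemma 10, there are at most
$$4\cdot2^{2H(c)L}\cdot2^{(H(\beta)+2c)L}$$
tables for the given supports. Each is within Hamming distance $\epsilon L$ of at most $2^{H(\epsilon)L}$ tables. Multiplying these bounds, at most $4\cdot2^{(1-c)L}$ of the $2^L$ label tables violate the conclusion. ■

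**Corollary 12** *Fix $\rho>2$ and $\epsilon<1/2$ with $H(1/\rho)+H(\epsilon)<1$. As $N\to\infty$, a $1-o(1)$ fraction of the classes of $\lceil\rho N\rceil$ concepts have both of the following properties.*

1. *Every similarity function that is $(\epsilon,\gamma,\tau)$-good for the class has $\gamma=O(1/\sqrt N)$, regardless of $\tau$.*
2. *For every $K$, there is a target in the class on which basic solutions of (2.1) need $\Omega(N)$ labels to reach error $\epsilon$. This holds for any landmarks and any norm bound.*

*For symmetric $K$, the same holds when $\rho>1$ and $H(1/(2\rho))+H(\epsilon)<1$.*

**Proof:** Apply Theorem 11, with an $\epsilon'$ slightly larger than $\epsilon$, to the space of all matrices or of symmetric matrices. These have dimensions $N^2$ and $N(N+1)/2$. The random concepts are distinct with probability $1-o(1)$. Put $k=\lfloor cN\rfloor$.

For the first claim, replace $\mu$ by the empirical measure of $k$ independent draws from it. Hoeffding's inequality gives $\mathrm{err}_k(K,f)\le\epsilon+e^{-k\gamma^2/2}$ for every target. Hence $e^{-k\gamma^2/2}>\epsilon'-\epsilon$.

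For the second claim, (2.1) has $d_l+1$ equality constraints in standard form. A basic solution thus uses at most $d_l+1$ landmarks, and some target requires more than $k$. ■

For every $\epsilon<1/2$, the entropy condition holds at a sufficiently large constant load. The margin therefore collapses even if only a fixed advantage over random guessing is required.

We next show that the margin in Theorem 6 must decay polynomially as the load approaches 2.

**Corollary 13** *Let $0<\delta\le1/10$ and $\epsilon=\delta^4/600$. For all large $N$, there is a class of load at most $2-\delta$ for which every $(\epsilon,\gamma,\tau)$-good similarity function has $\gamma=O(\sqrt{\delta\log(1/\delta)})$.*

**Proof:** Let $n=\lfloor(2-\delta)N\rfloor$ and $b=\lfloor1/\delta\rfloor$. Choose $\lfloor N/b\rfloor$ disjoint blocks of $b$ points. For $\xi\in\{-1,1\}^X$, let $\mathcal K_\xi$ consist of the matrices whose rows are orthogonal to $\xi$ on every block.

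For large $N$, this space has dimension at most $\beta nN$ with $\beta=1/2-\delta/4$. Moreover $H(\beta)\le1-0.18\delta^2$ and $H(3\epsilon)\le2\sqrt{3\epsilon}<0.15\delta^2$. By a union bound, some class satisfies the conclusion of Theorem 11, with error $3\epsilon$, for all $2^N$ spaces $\mathcal K_\xi$.

Suppose $K$ is good for this class. We may assume $\gamma\ge\delta$. For each target, sample $k=\lfloor cN\rfloor$ landmarks from $\mu$. For large $N$, the expected fraction of points at which the sampled predictor has margin at most $\gamma/2$ is at most $\epsilon+e^{-k\gamma^2/8}\le2\epsilon$.

Now choose $\xi$ at random and project $K$ orthogonally onto $\mathcal K_\xi$. In absolute value, each entry changes by a Rademacher sum $Z$ of variance at most $1/b$, so $\mathbf Ee^{bZ^2/4}\le\sqrt2$. By convexity, the same bound holds for the change in each sampled prediction. That change reaches $\gamma/2$ in magnitude with probability at most $\sqrt2e^{-b\gamma^2/16}$.

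The average error after projection exceeds $3\epsilon$. Hence $\sqrt2e^{-b\gamma^2/16}>\epsilon$, which gives the claim. ■

We now match the first part of Corollary 12. The identity kernel has *kernel* margin $1/\sqrt N$ for every concept, but as a similarity function its margin is only of order $1/N$. A different construction is needed. We use two known results.

- If $b$ is a power of 4, then $\mathbb R^b$ has $b/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm b^{-1/2}$ (Calderbank et al., 1997).
- A convex 1-Lipschitz function of independent random signs differs from its median by more than $r$ with probability at most $4e^{-r^2/16}$ (Talagrand, 1995).

The truncation below resembles that of Lyubarskii and Vershynin (2010).

**Theorem 14** *For every $\epsilon>0$ there is a $c>0$ such that, for all large $N$, every class of at most $e^{cN}$ concepts has a symmetric similarity function that is $(\epsilon,c/\sqrt N,1/6)$-good under the uniform distribution, in both senses.*

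**Proof:** Choose an integer $t_0\ge8$ such that $1/t+12te^{-t/16}\le\epsilon/4$ for all $t\ge t_0$. Let $b$ be a power of 4 with $t=\lfloor N/b\rfloor\in[t_0,4t_0)$. Identify $tb$ points of $X$ with the vectors of $t$ of the bases above, and let $V$ have these vectors as rows. Then $\Pi=VV^{\mathsf T}/t$ is an orthogonal projection with diagonal $1/t$, and
$$K=\sqrt b\,(I-t\Pi)$$
has entries in $\{-1,0,1\}$. Extend $K$ by zero to the other points, which have mass at most $1/t$.

Let $f$ be a uniformly random sign vector on the $tb$ points. Let $v$ be $\Pi f$ with its coordinates truncated to $[-1/2,1/2]$, and put $\Delta=\Pi f-v$. By Hoeffding's inequality,
$$\mathbf E\Delta_x^2\le\int_0^\infty4r\,e^{-t(1/2+r)^2/2}\,dr\le\frac4te^{-t/8}.$$
So the median of $\|\Delta\|_2$ is at most $\sqrt Ne^{-t/16}$. This norm is the distance from $\Pi f$ to a cube, and is therefore convex and 1-Lipschitz in $f$. Except with probability $e^{-\Omega_\epsilon(N)}$,
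$$\|\Delta\|_2\le\sqrt N\big(e^{-t/16}+\epsilon/(48t)\big).\tag{5.1}$$

Put $\alpha=f-v$, so that $f(z)\alpha_z\in[1/2,3/2]$ and $N/4\le\|\alpha\|_1\le3N/2$. The measure $\mu(z)=f(z)\alpha_z/\|\alpha\|_1$ satisfies $\mu\le6D$. Since $\Pi\alpha=\Pi\Delta$,
$$g_\mu=\frac{\sqrt b\,(\alpha-t\Pi\Delta)}{\|\alpha\|_1}.$$
With $\gamma=\sqrt b/(3N)$ and $\kappa=3N/(2\|\alpha\|_1)\in[1,6]$, this gives
$$f(x)g_\mu(x)/\gamma\ge\kappa\big(1-2t|(\Pi\Delta)_x|\big).$$
The hinge loss is thus at most $1/t+12t\|\Delta\|_2/\sqrt N$, which is at most $\epsilon/2$ under (5.1). Halving $\gamma$ gives error at most $\epsilon$ in both senses.

Given a class, choose $\xi\in\{-1,1\}^X$ at random. Each $\xi f$ is uniformly random, so for small $c$ some $\xi$ makes (5.1) hold for all of them. The function $\xi(x)\xi(z)K(x,z)$ is then good for the class. ■

**Note 2:** At larger loads there are natural hard classes. Consider the polynomials of degree at most 2 over $\mathbb F_2$ on $\{0,1\}^d$, with $N=2^d$. A random member has 4-wise independent values, so its correlation with any column of $K$ has fourth moment at most $3/N^2$. Some member therefore has correlation at most $(3/N)^{1/4}$ in magnitude with all $N$ columns. Hinge loss $\epsilon<1$ implies $\mathbf E[fg_\mu]\ge(1-\epsilon)\gamma$, so $\gamma\le(3/N)^{1/4}/(1-\epsilon)$. Thus degree 1 admits margin 1, while degree 2 forces an exponentially small margin.

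## 6 Decision Trees

For structured classes the margin can decline gradually. We now determine this decline for decision trees. The parameter $t$ below stops at $d$ because $\tau=2^{-d}$ already permits every $\mu$.

**Theorem 15** *Fix an integer $a\ge1$ and $\epsilon\in(0,1)$. There is a constant $C_0$ such that the following holds for all large $d$, all $1\le s\le d^a$, and all $C_0\log^2d\le t\le d$. Under the uniform distribution on $\{0,1\}^d$, the largest $\gamma$ for which some similarity function is $(\epsilon,\gamma,2^{-t})$-good in hinge loss for all decision trees with at most $s$ leaves is*
$$\Theta\Big(\min\Big\{1,\frac t{s\log d}\Big\}\Big).$$
*The implied constants depend only on $a$ and $\epsilon$.*

**Proof:** We begin with the upper bound. Write $\langle f,h\rangle=\mathbf E_x[f(x)h(x)]$. Goodness in hinge loss gives
$$(1-\epsilon)\gamma\le\mathbf E_{z\sim\mu}|\langle f,K(\cdot,z)\rangle|.\tag{6.1}$$
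In particular $\gamma\le1/(1-\epsilon)$. Put $k=2a+3$. If $s<2^k$ we are done, so let $B$ be the largest power of two with $2^kB\le s$.

Consider a random tree $f$ whose first $\log_2B$ variables select one of $B$ branches. Each branch computes the parity of an independently chosen uniform $k$-subset of the other variables. This tree has at most $s$ leaves. For large $d$, there are at least $(dB)^2$ choices for each parity.

Fix $h:\{0,1\}^d\to[-1,1]$, and let $Z_j\in[0,1]$ be the absolute correlation of $f$ and $h$ on branch $j$. The $Z_j$ are independent, and Bessel's inequality gives $\mathbf EZ_j\le1/(dB)$. Since $d^{Z_j}\le1+dZ_j$,
$$\mathbf E_f\,d^{B|\langle f,h\rangle|}\le\prod_j\mathbf E\,d^{Z_j}\le(1+1/B)^B\le e.$$
By (6.1), Jensen's inequality and $\mu\le2^tD$, every such tree satisfies
$$d^{B(1-\epsilon)\gamma}\le2^t\,\mathbf E_{z\sim D}\,d^{B|\langle f,K(\cdot,z)\rangle|}.$$
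Averaging over $f$ bounds the right side by $e2^t$. Hence $\gamma=O(t/(s\log d))$.

For the construction, put $\ell=\lceil\log_2(s/\epsilon)\rceil$ and $r=\lfloor t/(100\log_2d)\rfloor$. Choose $C_0$ so that $r\ge\ell$. Let $\mathcal H$ be the set of functions computed by trees with at most $2r$ internal nodes and leaf values in $\{-1,0,1\}$. Encoding trees in preorder gives
$$|\mathcal H|\le(d+3)^{4r+1}\le2^{t/10}.$$
Assign each $h\in\mathcal H$ its own subcube $R_h$, obtained by fixing the first $\lceil t/10\rceil$ variables. Let $\chi$ be the parity of all $d$ variables. Define $K(x,z)=\chi(z)h(x)$ for $z\in R_h$, and use zero elsewhere.

Let $f$ be a tree with at most $s$ leaves, with no variable repeated on a path. List its nodes of depth at most $\ell$ in preorder, and cut the list into $J\le\lceil2s/r\rceil$ runs of at most $r$ nodes. Let $h_j$ equal $f$ on the leaves in run $j$, and zero elsewhere.

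An ancestor of a node in a run is either in that run or an ancestor of its first node. A run and its ancestors therefore comprise at most $r+\ell\le2r$ nodes, so $h_j\in\mathcal H$. The sum $\sum_jh_j$ equals $f$, except on leaves deeper than $\ell$, where it is zero. Those leaves have total mass at most $\epsilon$.

Each $R_h$ has at least $d/2$ free variables. Within $R_h$, the parity $\chi$ is balanced on every leaf of $f$ that does not fix all of them. The other leaves have relative mass at most $s2^{-d/2}\le1/2$. Hence the set $\{z\in R_h:f(z)=\chi(z)\}$ has mass at least $D(R_h)/4\ge2^{-t}$.

Let $\mu$ be the average of the uniform measures on these sets for $h_1,\dots,h_J$. Then $\mu\le2^tD$ and $g_\mu=J^{-1}\sum_jh_j$. The hinge loss at margin $1/J$ is at most $\epsilon$, and $1/J=\Omega(\min\{1,t/(s\log d)\})$. ■

Taking $s=t=d$ shows that the optimal margin for trees of size $d$ is $\Theta(1/\log d)$. More generally, when $t\le s\log d$, the best value of $t/\gamma^2$ is $\Theta(s^2\log^2d/t)$. This is the quantity that controls the label guarantee for (2.1). So if $1/\tau$ is quasipolynomial, the guarantee is quadratic in $s$ up to logarithmic factors, although $O(s\log d)$ labels suffice information-theoretically.

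## 7 Conclusions

At small error, the universality of good similarity functions extends to every load below 2 and fails at every load above 2. Symmetry lowers this threshold to 1. Beyond the threshold, on a uniform domain, the worst-case margin has the same order as that of kernels.

Several questions remain. At load $2-\delta$ and sufficiently small error, our bounds place the optimal margin between $\Omega(\delta^6)$ and $O(\sqrt{\delta\log(1/\delta)})$, and we do not know the correct exponent. Theorem 9 controls margin violations only, and a hinge-loss version would be useful. Finally, our hard classes at constant load are random, and it would be interesting to find explicit ones.

## A Sign Patterns of Bilinear Forms

We count regions through the critical points of a logarithmic barrier, as in Catanese et al. (2006). We use the multihomogeneous Bézout theorem (Morgan & Sommese, 1987) in the following form. Suppose a square polynomial system has variable groups of sizes $k_1,k_2,k_3$, and equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of nonsingular solutions is at most the coefficient of $Y_1^{k_1}Y_2^{k_2}Y_3^{k_3}$ in $\prod_i\sum_jd_{ij}Y_j$.

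**Proof (of Lemma 10):** Write $p_i=\langle u,B_iv+b_i\rangle$. Fix one witness for each attained sign vector, and choose $r$ larger than $\|v\|_2$ for all the witnesses. Let $U_k$ be the span of the first $k$ coordinates of $\mathbb R^P$, and put $r_k=r+P-k$.

*General position.* When $u\ne0$, the derivative of $p_i$ with respect to $b_i$ is nonzero. By parametric transversality, for almost every choice of the $b_i$, zero is a regular value of every subfamily of the $p_i$ on every $(U_k\setminus\{0\})\times\mathbb R^Q$. Perturb the $b_i$ to such a choice, preserving the signs at all the witnesses.

Now suppose that $\sigma_ip_i\ge0$ for all $i$ at a point of $(U_k\setminus\{0\})\times\mathbb R^Q$. The functions that vanish there have independent gradients. So all the inequalities hold strictly at arbitrarily close points of $U_k\times\mathbb R^Q$.

*Bounded regions.* For each of the original sign vectors $\sigma$, take the least $k$ such that $\sigma$ is attained with $u\in U_k$ and $\|v\|_2<r_k$. Then $k\ge1$, and minimality forces $u_k\ne0$. Rescale $u$ so that $u_k=\pm1$, and fix this value. In the remaining variables $z=(u_1,\dots,u_{k-1},v)$, the set
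$$\Omega_\sigma=\{z:\ \|v\|_2<r_k,\ \sigma_ip_i>0\text{ for all }i\}$$
is open and nonempty.

It is also bounded. Otherwise, a limit of points $(u/\|u\|_2,v)$ would satisfy the weak inequalities with $u\in U_{k-1}\setminus\{0\}$ and $\|v\|_2\le r_k<r_{k-1}$. By general position, $\sigma$ would then be attained at level $k-1$.

*Critical points.* Fix $k$ and the sign of $u_k$, and put $p_0=r_k^2-\|v\|_2^2$. Consider the square system
$$\lambda_ip_i(z)=a_i\quad(0\le i\le L),\qquad\sum_{i=0}^L\lambda_i\nabla p_i(z)=w\tag{A.1}$$
in the unknowns $(\lambda,z)$. By Sard's theorem, we can choose the right side so that all $a_i>0$ and all real solutions are nonsingular.

For each $\sigma$ with this $k$ and this sign, the function $\sum_{i=0}^La_i\ln|p_i(z)|-\langle w,z\rangle$ tends to $-\infty$ at the boundary of $\Omega_\sigma$. It therefore has an interior maximum, which solves (A.1) with $\lambda_i=a_i/p_i(z)$. Different sign vectors give different solutions.

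Group the variables as $\lambda$, $(u_1,\dots,u_{k-1})$ and $v$. The degrees are bounded as follows:

- The equation for $i=0$ has degrees $(1,0,2)$.
- The other $L$ product equations, and the $Q$ derivatives in $v$, have degrees at most $(1,1,1)$.
- The $k-1$ derivatives in $u$ have degrees at most $(1,0,1)$.

The number of nonsingular solutions is thus at most the coefficient of $Y_1^{L+1}Y_2^{k-1}Y_3^Q$ in
$$(Y_1+2Y_3)(Y_1+Y_2+Y_3)^{L+Q}(Y_1+Y_3)^{k-1}.$$
Choose first the factors that contribute $Y_2$, and then those that contribute $Y_3$. This bounds the coefficient by $2\binom{L+Q}{k-1}\binom{L+Q+1}{Q}$. Summing over $1\le k\le P$ and both signs of $u_k$ proves the lemma. ■
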